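# Robustness Margins of Data-Driven Min-Max MPC with a Re-Optimized IQC Multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Min-max model predictive control (MPC) with integral quadratic constraints (IQCs) recomputes a feedback gain and an IQC multiplier at every step. Consider a design for one scalar uncertainty of gain at most one. Each computed gain tolerates all such uncertainties, and the receding-horizon loop tolerates the memoryless ones. We ask how much uncertainty with memory the loop tolerates, and show that no positive amount is guaranteed. For every $\rho\in(0,1]$, there is a stable second-order plant for which a one-step delay of gain $\rho$ destabilizes the loop whenever the online problem is solved accurately enough. This happens with a known model and with data. If the multiplier may exceed its past minimum by at most a factor $K$, the guaranteed local stability margin is at least $\sqrt{1/K}$. It is at most $\sqrt{2/K}$ with a known model and $\sqrt{8/K}$ with data, and it equals the design value only for $K=1$.

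## 1. Introduction

A controller in operation meets dynamics that its design model omits, such as a delayed path in an actuator. Integral quadratic constraints (IQCs) describe these effects by inequalities on sums over time (Megretski and Rantzer, 1997). An uncertainty with memory can satisfy such an inequality while violating it at single steps, because it can return energy that it received earlier.

Min-max model predictive control (MPC) based on linear matrix inequalities minimizes a bound on the worst-case cost at each measured state (Kothare et al., 1996). Data-driven versions exist for linear and nonlinear systems (Xie et al., 2023; Wei et al., 2026). Xie et al. (2026) add an uncertainty described by an IQC and optimize its multiplier online. Their cost bound uses only the summed inequality, so every gain they compute is robust to uncertainties with memory. Their closed-loop theorem, however, concerns a static nonlinearity. Similarly, the uncertainty model of Kothare et al. (1996) admits convolution operators, but their invariance argument needs a bound at each step.

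The tube-based schemes of Schwenkel et al. (2023, 2025) do cover dynamic uncertainties, with multipliers chosen offline. Two older observations suggest that an online choice is delicate. Moving-horizon $H_\infty$ control may lose dissipativity, which Chen and Scherer (2006) prevent by an additional constraint. Optimal feedback with a state-dependent input weight has a sector margin but need not have a disk margin (Sepulchre et al., 1997). Neither observation determines how much of the designed margin min-max MPC retains. In particular, they leave open whether a fixed safety factor on the uncertainty bound would suffice.

In this paper, we show that no safety factor suffices. For a design with uncertainty gain one and any $\rho\in(0,1]$, we construct a stable plant with two states and one input whose accurately optimized MPC loop is destabilized by $\omega_t=\rho z_{t-1}$. As in the LQG example of Doyle (1978), the plant depends on $\rho$. Unlike the nonrobust MPC examples of Grimm et al. (2004), the plant is linear, the horizon is infinite and no constraint is active. Hence, the closed-loop guarantees of Kothare et al. (1996) and Xie et al. (2026) do not extend to dynamic uncertainties of any fixed positive gain. We also identify the cause, which is an increase of the multiplier over time. Limiting this increase to a factor $K$ guarantees the local margin $K^{-1/2}$. This is sharp within a factor $\sqrt2$ for a known model and $2\sqrt2$ for data.

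Section 2 describes the scheme and defines its margin. Section 3 proves the upper and lower bounds. Section 4 gives an explicit instance, and Section 5 concludes.

*Notations:* We write $\|x\|_P^2=x^\top Px$, and $\|\cdot\|$ is the Euclidean or spectral norm. The unit vectors of $\mathbb R^2$ are $e_1,e_2$. We use $1/\infty=0$.

## 2. Problem Setup

We study the interconnection

$$
x_{t+1}=A_sx_t+B_su_t+B_\omega\omega_t,\qquad z_t=Cx_t+Du_t,\qquad \omega=\Delta(z),\tag{1}
$$

with $x_t\in\mathbb R^{n_x}$, $u_t\in\mathbb R^{n_u}$ and scalar $z_t,\omega_t$. The matrices $B_\omega,C,D$ are known. The operator $\Delta$ is causal and starts at rest, both in the experiment and in closed loop.

**Assumption 1.** For some $\rho\in[0,1]$, all signals $z$ and all $T\in\mathbb N$,

$$
\sum_{t=0}^{T-1}\omega_t^2\le\rho^2\sum_{t=0}^{T-1}z_t^2.\tag{2}
$$

The set of such operators is $\boldsymbol\Delta_\rho$. The controller is always designed for $\boldsymbol\Delta_1$, using the multipliers $\Pi=\lambda\operatorname{diag}(-1,1)$. These are the multipliers of Xie et al. (2026) for the sector $[-1,1]$.

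**Example 1.** The *delay* $\omega_0=0$, $\omega_t=\rho z_{t-1}$ belongs to $\boldsymbol\Delta_\rho$. So does the *gated delay*, for which $\omega_t=\rho z_{t-1}$ at odd $t$ and $\omega_t=0$ at even $t$.

The controller knows a set $\Sigma$ containing $(A_s,B_s)$. In the *model-based case*, $\Sigma=\{(A_s,B_s)\}$. In the *data-driven case*, one trajectory $(x^d,u^d,z^d)$ of (1) of length $T_f$ is recorded, and

$$
\Sigma=\Big\{(A,B):\ x^d_{i+1}=Ax_i^d+Bu_i^d+B_\omega\omega_i\ \text{ for some }\omega\text{ with }\sum_{i=0}^{T_f-1}\omega_i^2\le\sum_{i=0}^{T_f-1}(z_i^d)^2\Big\}.\tag{3}
$$

This is the solution set of the quadratic matrix inequality used by Xie et al. (2026).

The stage cost is $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ with $Q,R\succ0$. The constraints are $\|x\|_{S_x}\le1$ and $\|u\|_{S_u}\le1$ with $S_x,S_u\succeq0$. We call $(P,F,\lambda)$ with $P\succ0$ and $\lambda>0$ a *certificate* if

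$$
\|Ax+Bu+B_\omega\omega\|_P^2-\|x\|_P^2+\ell(x,u)+\lambda(z^2-\omega^2)\le0\tag{4}
$$

for all $(A,B)\in\Sigma$ and all $x,\omega$, where $u=Fx$ and $z=Cx+Du$. The online problem is

$$
\begin{aligned}
\gamma_t^\star=\inf\ \gamma\quad\text{s.t.}\quad&(P,F,\lambda)\text{ is a certificate},\quad\|x_t\|_P^2\le\gamma,&&\text{(5a)}\\
&P\succeq\gamma F^\top S_uF,\quad P\succeq\gamma S_x,&&\text{(5b)}\\
&\lambda\le\bar\lambda_t.&&\text{(5c)}
\end{aligned}
$$

**Algorithm 1** (parameters $K\in[1,\infty]$ and accuracy $\eta>0$).

1. Set $t=0$ and $\bar\lambda_0=\infty$.
2. Select a feasible point of (5) with $\gamma_t=\|x_t\|_{P_t}^2\le(1+\eta)\gamma_t^\star$. If the previous certificate is feasible and gives a smaller value, keep it instead.
3. Apply $u_t=F_tx_t$ and set $\bar\lambda_{t+1}=K\min_{j\le t}\lambda_j$. Increase $t$ and return to 2.

For $K=\infty$, constraint (5c) is absent and we recover the existing schemes.

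**Remark 1.** With a known model and without (5b) and (5c), problem (5) is that of Kothare et al. (1996) for one scalar block. With data and without (5c), it is that of Xie et al. (2026). Indeed, by Schur complements, the strict version of (4) is equivalent to

$$
\begin{gathered}
W:=P-Q-F^\top RF-\lambda(C+DF)^\top(C+DF)\succ0,\\
P^{-1}-\lambda^{-1}B_\omega B_\omega^\top-(A+BF)W^{-1}(A+BF)^\top\succ0\quad\text{on }\Sigma.
\end{gathered}
$$

Suppose that the vectors $(x_i^d,u_i^d)$ span $\mathbb R^{n_x+n_u}$. Then a strict quadratic matrix inequality holds on the nonempty set (3) if and only if the S-procedure with one scalar multiplier succeeds (van Waarde et al., 2023, Theorem 4.10). This yields the synthesis inequality of Xie et al. (2026). Strictness does not change the optimal value, since one can multiply $(P,\lambda,\gamma)$ by $1+\epsilon$ and then increase $\lambda$ slightly. The resulting conditions and (5c) are linear in $P^{-1}$, $FP^{-1}$, $1/\gamma$, $1/\lambda$ and the data multiplier, so they define a semidefinite program.

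Every certificate satisfies $P\succeq Q+F^\top RF$. Hence, (5b) holds automatically for $\gamma\le\bar\gamma$, where

$$
\bar\gamma=\sup\{\gamma:\gamma S_x\preceq Q,\ \gamma S_u\preceq R\}\in(0,\infty].
$$

Two robustness properties are known. If the gain of one certificate is applied forever, summing (4) shows that the cost is at most $\|x_0\|_P^2$ for every $\Delta\in\boldsymbol\Delta_1$. If $|\omega_t|\le|z_t|$ at every step, Algorithm 1 gives $\gamma_{t+1}\le\gamma_t-\ell(x_t,u_t)$ and is stabilizing.

We want to know what remains when re-optimization and memory occur together. The *guaranteed margin* is the supremum of all $\rho\in[0,1]$ for which Algorithm 1 makes the origin locally asymptotically stable in every instance that admits a certificate. An instance consists of a system (1) with $\Delta\in\boldsymbol\Delta_\rho$, its data, weights, constraints, an accuracy and the selections in step 2. We denote the margin by $\rho_{\rm m}(K)$ in the model-based case and by $\rho_{\rm d}(K)$ in the data-driven case.

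## 3. Robustness margins of min-max MPC with IQCs

Section 3.1 constructs a family of systems and data, and Section 3.2 determines the inputs that the MPC selects for it. Section 3.3 proves that these inputs destabilize the loop. Section 3.4 proves the lower bound on the margin.

### 3.1 A family of systems and data

Fix $K\in(1,\infty]$ and $\rho\in(0,1]$. Let $\kappa=0$ in the model-based case and $\kappa=\sqrt{1-\rho^2}$ in the data-driven case. Set

$$
\nu=\frac1K,\qquad\beta=1+\kappa,\qquad\varepsilon=\frac\rho\beta,\qquad c=\frac{\varepsilon}{2-\nu}\in(0,1),\qquad s=\sqrt{1-c^2}.
$$

For $a,\delta\in(0,1)$ and $q=1-a^2$, consider

$$
A_s=a\begin{bmatrix}c&-s\\s&c\end{bmatrix},\quad B_s=\begin{bmatrix}1\\\delta\end{bmatrix},\quad B_\omega=\frac{e_1}{\beta},\quad C=0,\quad D=1,\quad Q=qI,\quad R=\delta^2.\tag{6}
$$

This is a damped oscillator with an uncertain actuator. Since $z=u$, the input $u=0$ stabilizes it for every uncertainty of finite gain.

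The next lemma provides data that confine $\Sigma$ to a small neighborhood of the segment

$$
\Sigma_0=\{(A_s,B_s+kB_\omega):|k|\le\kappa\}.
$$

In the model-based case, $\Sigma=\Sigma_0$ holds trivially.

**Lemma 1.** Consider the data-driven case, and let $\Delta$ be either operator of Example 1. For all $a,\delta\in(0,1)$, system (6) generates data such that the vectors $(x_i^d,u_i^d)$ span $\mathbb R^3$, $\Sigma_0\subseteq\Sigma$, and every element of $\Sigma$ is within distance $\delta^2$ of $\Sigma_0$.

**Proof.** Take an even $T=T_f\ge4$ and $x_0^d=e_1$. Let $u^d_{T-2}=1/T$, and let all other inputs be zero. The only nonzero uncertainty sample in the record is $\omega^d_{T-1}=\rho/T$.

The samples $i=0,1,T-2$ span $\mathbb R^3$. Hence, every element of $\Sigma$ has the form $(A_s+B_\omega\phi^\top,B_s+kB_\omega)$. By (3), such a pair belongs to $\Sigma$ if and only if

$$
\sum_{i=0}^{T-3}(T\phi^\top x_i^d)^2+(k+T\phi^\top x_{T-2}^d)^2+(\rho-T\phi^\top x_{T-1}^d)^2\le1.
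$$

This holds for $\phi=0$ and $|k|\le\kappa$. Conversely, the terms $i=0,1$ bound $T\phi$ independently of $T$. Since $x_{T-2}^d$ and $x_{T-1}^d$ tend to zero as $T\to\infty$, we obtain $\phi\to0$ and $k^2\le1-\rho^2+o(1)$ uniformly on $\Sigma$. It remains to take $T$ large. $\square$

We use these data in Sections 3.2 and 3.3.

### 3.2 The min-max MPC law

For a state $x$, write $y=(y_1,y_2)^\top=A_sx$. For a certificate, write $\mu=1/(\beta\lambda)$. Define the quadratic forms

$$
\sigma(x)=2\sum_{j=1}^\infty(e_1^\top A_s^jx)(e_2^\top A_s^jx),\qquad U_\mu(x)=\|x\|^2-\delta\mu\,\sigma(x).\tag{7}
$$

For $\delta=0$, the worst-case uncertainty cancels the input, and all feedbacks $u=-\mu y_1$ with $\mu\in(0,1]$ have the same cost bound. A small $\delta>0$ breaks this tie according to the sign of $\sigma(x)$. The following lemma makes this precise. The parameter $a$ is fixed, and the constants in $O(\cdot)$ do not depend on $\delta$, the state or the certificate.

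**Lemma 2.** There is $L>0$ such that the following holds for all sufficiently small $\delta$.

i) For every $\mu\in(0,1-L\delta^{1/2}]$, some certificate with this $\mu$ satisfies $\|x\|_P^2\le U_\mu(x)+L\delta^{3/2}\|x\|^2$ for all $x$.

ii) Every certificate satisfies $\mu\le2/q$ and, for all $x$ and $u=Fx$,

$$
\|x\|_P^2\ge U_\mu(x)+\tfrac12(u+\mu y_1)^2-L\delta^{3/2}\|x\|^2,\tag{8}
$$

$$
\|x\|_P^2\ge\|x\|^2+4u(u+y_1)-L\delta(\|x\|^2+u^2).\tag{9}
$$

**Proof.** *Step 1: an identity.* Let $0<\mu\le2/q$ and $(A,B)\in\Sigma$, and let $x,u,\omega$ be arbitrary. By Lemma 1, there is $k$ with $|k|\le\kappa$ such that the successor state is

$$
x^+=y+(u+v)e_1+\delta ue_2+\tilde e,\qquad v=\frac{\omega+ku}{\beta},\qquad\|\tilde e\|\le\delta^2(\|x\|+|u|).
$$

Each $k\in[-\kappa,\kappa]$ occurs with $\tilde e=0$, because $\Sigma_0\subseteq\Sigma$. Put $r=u+\mu y_1$, $p=v-\mu y_1$ and $h=|r|+|p|$, and define $\mathcal R$ by

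$$
U_\mu(x^+)-U_\mu(x)+\ell(x,u)+\frac{u^2-v^2}{\mu}=(r+p)^2+\frac{r^2-p^2}{\mu}+\mathcal R.\tag{10}
$$

We have $\|y\|^2=(1-q)\|x\|^2$ and $\sigma(x)=\sigma(y)+2y_1y_2$. For $\tilde e=0$, expanding (10) therefore gives

$$
\mathcal R=2\delta y_2r+2\delta^2u^2-\delta\mu\big(\sigma(x^+)-\sigma(y)\big).
$$

Moreover, $|u|=O(h+\|x\|)$ and $\|x^+-y\|=O(h+\delta\|x\|)$. The term $\tilde e$ changes $\mathcal R$ by $O(\delta^2(h+\|x\|)^2)$. Thus, $\mathcal R=O(\delta h^2+\delta h\|x\|+\delta^2\|x\|^2)$. By Young's inequality, there is $L_0$ such that, for small $\delta$,

$$
|\mathcal R|\le L_0\delta^{1/2}h^2+L_0\delta^{3/2}\|x\|^2,\qquad\|x^+\|^2\le\Big(1-\frac q2\Big)\|x\|^2+L_0h^2.\tag{11}
$$

*Step 2: proof of i).* Let $Fx=-\mu y_1$, so that $r=0$. Define $P$ by $\|x\|_P^2=U_\mu(x)+(2L_0/q)\delta^{3/2}\|x\|^2$, which is positive definite for small $\delta$. The Cauchy–Schwarz inequality gives

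$$
\beta^2v^2\le(|\omega|+\kappa|u|)^2\le\beta(\omega^2+\kappa u^2),
$$

and hence $\lambda(u^2-\omega^2)\le(u^2-v^2)/\mu$. By (10) and (11), the left-hand side of (4) is at most

$$
\Big(1-\frac1\mu+L_0\delta^{1/2}+\frac{2L_0^2}{q}\delta^{3/2}\Big)p^2.
$$

This is nonpositive if $\mu\le1-2L_0\delta^{1/2}$ and $\delta$ is small.

*Step 3: proof of $\mu\le2/q$ and (9).* Take any certificate. Setting $x=0$ in (4) and using $P\succeq qI$ gives $\lambda\ge q/\beta^2$. Thus, $\mu\le\beta/q\le2/q$. Setting $\omega=0$ gives $u^2\le\|x\|_P^2/\lambda\le4\|x\|_P^2/q$.

The choices $(k,\omega)=(-\kappa,-u)$ and $(k,\omega)=(\kappa,u)$ give $v=-u$ and $v=u$. For these choices, (4) implies

$$
\|x\|_P^2\ge q\|x\|^2+\|y+\delta ue_2\|_P^2,\qquad\|x\|_P^2\ge q\|x\|^2+\|y+2ue_1+\delta ue_2\|_P^2.\tag{12}
$$

Let $\pi$ be the smallest eigenvalue of $P$, with unit eigenvector $x$. If $\pi\le1$, then $|u|\le2/\sqrt q$, and the first inequality in (12) gives $\pi\ge q+\pi(1-q-O(\delta))$. In either case,

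$$
P\succeq(1-O(\delta))I.\tag{13}
$$

Inserting (13) into the right-hand side of the second inequality in (12) proves (9).

*Step 4: proof of (8).* Let $G(x)=\|x\|_P^2-U_\mu(x)$. Let $g\ge0$ be the smallest number with $G(x)\ge-g\|x\|^2$ for all $x$. By (13), $g=O(\delta)$.

Choose $k=-\kappa$ and $\omega=\beta\mu y_1+\kappa u$. Then $p=0$ and $\omega=\beta r-u$, so that

$$
\lambda(u^2-\omega^2)=\frac{u^2-v^2-\kappa r^2}{\mu}.
$$

Since $\kappa\le1$, (4) and (10) imply $G(x)\ge G(x^+)+r^2+\mathcal R$. With (11), we obtain

$$
G(x)\ge\big(1-L_0g-L_0\delta^{1/2}\big)r^2-\Big(\big(1-\tfrac q2\big)g+L_0\delta^{3/2}\Big)\|x\|^2.\tag{14}
$$

The coefficient of $r^2$ is at least $1/2$ for small $\delta$. Minimality of $g$ then gives $g\le(1-q/2)g+L_0\delta^{3/2}$, that is, $g\le2L_0\delta^{3/2}/q$. Substituting this into (14) proves (8). $\square$

As a consequence, every accurate solver switches between the two ends of the admissible multiplier range.

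**Lemma 3.** For each $\tau\in(0,1)$, there is $L_\tau$ such that the following holds for all sufficiently small $\delta$. Let $\|x\|=1$, $|\sigma(x)|\ge\tau$, $|y_1|\ge\tau$ and $\underline\mu\in[0,1-\tau]$. Among the certificates with $\mu\ge\underline\mu$, take one for which $\|x\|_P^2$ is within a factor $1+\delta^2$ of the infimum. Then

$$
|\mu-\mu^\star|+|Fx+\mu^\star y_1|\le L_\tau\delta^{1/2},\qquad\mu^\star=\begin{cases}1,&\sigma(x)>0,\\\underline\mu,&\sigma(x)<0.\end{cases}
$$

**Proof.** Apply Lemma 2 i) with the parameter $1-L\delta^{1/2}$ if $\sigma(x)>0$, and with parameters decreasing to $\underline\mu$ otherwise. This shows that the selected certificate satisfies

$$
\|x\|_P^2\le1-\delta\mu^\star\sigma(x)+O(\delta^{3/2}).\tag{15}
$$

Together with (8), and with $u=Fx$, we obtain

$$
\tfrac12(u+\mu y_1)^2+\delta(\mu^\star-\mu)\sigma(x)\le O(\delta^{3/2}).
$$

As $\mu\le2/q$, it follows that $u=-\mu y_1+O(\delta^{1/2})$ and $(\mu^\star-\mu)\sigma(x)\le O(\delta^{1/2})$.

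If $\sigma(x)<0$, then $0\le\mu-\underline\mu\le O(\delta^{1/2})$, which proves the claim. If $\sigma(x)>0$, then $\mu\ge1-O(\delta^{1/2})$. In addition, (9) and (15) give $u(u+y_1)\le O(\delta)$, so that $\mu(\mu-1)y_1^2\le O(\delta^{1/2})$. Hence, $\mu\le1+O(\delta^{1/2})$. $\square$

### 3.3 Closed-loop instability

A delay can exploit this switching. Consider $K=\infty$ and small $\rho$, so that $A_s$ turns the state by almost a right angle. At even times, the controller cancels a small component $y_1$ and removes the energy $y_1^2$. At odd times, the controller is off. The delayed input then arrives almost parallel to the state and adds energy of order $\rho|y_1|\|x\|$. This exceeds the loss when $|y_1|$ is small relative to $\rho\|x\|$.

The following theorem proves the resulting instability for every $K>1$. Define

$$
\rho_K=\sqrt{\nu(2-\nu)}=\frac{\sqrt{2K-1}}{K},\qquad\rho_\infty=0.
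$$

**Theorem 1.** Let $K\in(1,\infty]$ and $\rho\le1$. Suppose that $\rho>\rho_K$ in the model-based case, or $\rho>2\rho_K/(1+\rho_K^2)$ in the data-driven case. Let $\Delta$ be the delay of Example 1 if $K=\infty$, and the gated delay otherwise.

Then there are $a,\delta\in(0,1)$, constants $c_1>0$ and $\theta>1$, and a nonempty open cone $\mathcal K\subset\mathbb R^2$ with the following property. Consider system (6), with the data of Lemma 1 in the data-driven case. For all $S_x,S_u\succeq0$, $\eta\le\delta^2$ and $x_0\in\mathcal K$, every run of Algorithm 1 remains feasible and satisfies

$$
\|x_{2n}\|\ge c_1\theta^n\|x_0\|
$$

until the state first leaves the ball $2\|x\|^2\le\bar\gamma$. In particular, the origin is unstable. Without constraints, the state diverges exponentially.

**Proof.** In both cases, the assumption on $\rho$ is equivalent to $\varepsilon>\rho_K$.

*Step 1: choice of $a$.* Define

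$$
N=\begin{bmatrix}\varepsilon&(1-\nu)as\\0&-ac\end{bmatrix},\qquad\text{so that}\qquad A_sN=\begin{bmatrix}a\varepsilon c&a^2(2-\nu)sc\\a\varepsilon s&a^2\big((1-\nu)s^2-c^2\big)\end{bmatrix}.
$$

At $a=1$, the matrix $A_sN$ has trace $1-\nu$ and determinant $-\varepsilon c$. Therefore,

$$
\det(I-A_sN)=\nu-\frac{\varepsilon^2}{2-\nu}<0.
$$

Its eigenvalues are thus some $\Lambda>1$ and $-\varepsilon c/\Lambda\in(-1,0)$. The first row shows that $\Lambda$ has an eigenvector $\bar y$ with positive entries. Then $\bar x=N\bar y$ is an eigenvector of $NA_s$, and

$$
A_s\bar x=\Lambda\bar y,\qquad e_1^\top\bar x>0>e_2^\top\bar x.
$$

Identify $\mathbb R^2$ with $\mathbb C$ and put $\alpha=a(c+\mathrm is)$. Summing the series in (7) gives $\sigma(x)=\operatorname{Im}\big(\alpha^2x^2/(1-\alpha^2)\big)$. This expression is continuous at $a=1$, where it equals

$$
\frac{y_1\,e_1^\top x-y_2\,e_2^\top x}{2s}.
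$$

It is positive at $\bar x$ and equals $-c/(2s)$ at $e_2$. By continuity, we can fix $a<1$ such that $NA_s$ has one eigenvalue $\Lambda>1$ and one in $(-1,0)$, the eigenvector $\bar x$ for $\Lambda$ has $A_s\bar x$ entrywise positive, and

$$
\sigma(\bar x)>0>\sigma(e_2).
$$

*Step 2: choice of the cone.* Write $x=\xi_1\bar x+\xi_2\tilde x$, where $\tilde x$ is an eigenvector for the other eigenvalue. Let $\mathcal K=\{x:|\xi_2|<\zeta|\xi_1|\}$. Choose $\zeta,\tau>0$ so small that all unit vectors in $\mathcal K$ satisfy $\sigma(x),|y_1|,|y_2|\ge\tau$, and that

$$
\sigma(e_2)\le-2\tau,\qquad as\ge2\tau,\qquad\nu\le1-2\tau.
$$

Finally, let $\delta$ be small. The constants below do not depend on $t$.

*Step 3: the online constraints.* Constraint (5c) reads $\mu\ge\underline\mu_t$, with $\underline\mu_0=0$ and $\underline\mu_t=\nu\max_{j<t}\mu_j$. Suppose that Lemma 3 has applied at all times before $t\ge1$. Since $\sigma(x_0)>0$, we have $\mu_0\ge1-L_\tau\delta^{1/2}$, and every $\mu_j$ is at most $1+L_\tau\delta^{1/2}$. Hence,

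$$
|\underline\mu_t-\nu|\le\nu L_\tau\delta^{1/2},\qquad\underline\mu_t\le1-\tau.\tag{16}
$$

By Lemma 2 i), the optimal value of (5) without (5b) is then below $2\|x_t\|^2$. The same holds at $t=0$. Inside the ball, (5b) therefore affects neither feasibility nor the optimal value. The selected certificate is thus accurate in the sense of Lemma 3 at $x_t/\|x_t\|$.

*Step 4: induction.* Let $t$ be even. Suppose that Lemma 3 has applied at all earlier times, that $x_t\in\mathcal K$, and that $|\omega_t|\le\delta^{1/4}\|x_t\|$. This is true for $t=0$. With $y=A_sx_t$, Lemma 3 and (1) give

$$
u_t=-y_1+O(\delta^{1/2})\|x_t\|,\qquad x_{t+1}=y_2e_2+O(\delta^{1/4})\|x_t\|.
$$

Since $|y_2|\ge\tau\|x_t\|$, the direction of $x_{t+1}$ is within $O(\delta^{1/4})$ of $\pm e_2$. Lemma 3 thus applies at time $t+1$ with $\sigma<0$. Using (16), it gives

$$
u_{t+1}=\nu as\,y_2+O(\delta^{1/4})\|x_t\|.
$$

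For both operators, $B_\omega\omega_{t+1}=\varepsilon u_te_1$. Substitution into (1) yields

$$
x_{t+2}=-NA_sx_t+O(\delta^{1/4})\|x_t\|.
$$

Let $\xi$ and $\xi'$ be the coordinates of $x_t$ and $x_{t+2}$, and let $\theta=(1+\Lambda)/2$. On $\mathcal K$, the quantities $\|x\|$ and $|\xi_1|$ are comparable. For small $\delta$, it follows that

$$
|\xi_1'|\ge\theta|\xi_1|,\qquad|\xi_2'|\le\big(\zeta+O(\delta^{1/4})\big)|\xi_1|<\zeta|\xi_1'|.
$$

Thus, $x_{t+2}\in\mathcal K$.

It remains to bound $\omega_{t+2}$. It is zero for the gated delay. If $K=\infty$, then $\underline\mu_{t+1}=0$, and Lemma 3 gives $u_{t+1}=O(\delta^{1/2})\|x_t\|$. Hence, $|\omega_{t+2}|=\rho|u_{t+1}|\le\delta^{1/4}\|x_{t+2}\|$ for small $\delta$. This closes the induction, and the growth of $|\xi_1|$ proves the claim. $\square$

**Remark 2.** For $K=\infty$, Theorem 1 applies to every $\rho\in(0,1]$, and the destabilizing uncertainty is linear, time-invariant and initially at rest. Freezing the gain at time zero would stabilize the same loop. The theorem does not cover a solver stopped far from the optimum, such as a truncated run of the alternation of Xie et al. (2026).

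### 3.4 Closed-loop guarantees

By (4), the multiplier $\lambda_t$ is the rate at which the energy $\omega_t^2-z_t^2$ is converted into cost. In Theorem 1, the uncertainty stores energy while $\lambda_t$ is small and returns it while $\lambda_t$ is large. The next theorem shows that (5c) limits this effect for every system. Its proof uses summation by parts against a nonincreasing weight, a classical device for time-varying gains (Freedman and Zames, 1968). Let

$$
\Gamma_t=\gamma_0-\sum_{j=0}^{t-1}\ell(x_j,u_j).
$$

**Theorem 2.** Let $K\in[1,\infty)$, let Assumption 1 hold with $\rho\le K^{-1/2}$, and let (5) be feasible at $t=0$. Suppose that either

a) $\gamma_0\le\bar\gamma$, or

b) for $t\ge1$, constraint (5b) is imposed with $\Gamma_t$ in place of $\gamma$.

Then, for any accuracy $\eta$, i) the problem is feasible at all times; ii) the input and state constraints hold; iii) the closed-loop cost is at most $\gamma_0$, and the origin is asymptotically stable.

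**Proof.** Let $m_t=\min_{j\le t}\lambda_j$. This sequence is nonincreasing, and (5c) gives $m_t\le\lambda_t\le Km_t$. By (2),

$$
b_T:=\sum_{t=0}^{T-1}(z_t^2-K\omega_t^2)\ge0\quad\text{for all }T.
$$

Suppose that the algorithm has run up to time $T-1$, with $\gamma_t\le\|x_t\|_{P_{t-1}}^2$ for $1\le t<T$. Since $(A_s,B_s)\in\Sigma$, inequality (4) gives

$$
\|x_{t+1}\|_{P_t}^2-\gamma_t+\ell(x_t,u_t)\le\lambda_t(\omega_t^2-z_t^2)\le-m_t(b_{t+1}-b_t).
$$

Summing over $t<T$ yields

$$
\|x_T\|_{P_{T-1}}^2-\Gamma_T\le-m_{T-1}b_T-\sum_{t=1}^{T-1}(m_{t-1}-m_t)b_t\le0.\tag{17}
$$

We now check that the previous certificate is feasible at time $T$. It satisfies (5c), because $\lambda_{T-1}\le Km_{T-1}=\bar\lambda_T$. In case a), it satisfies (5b) because $\|x_T\|^2_{P_{T-1}}\le\gamma_0\le\bar\gamma$ by (17). In case b), it satisfies (5b) because $\Gamma_T\le\Gamma_{T-1}$. Step 2 of the algorithm therefore gives

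$$
\gamma_T\le\|x_T\|_{P_{T-1}}^2\le\Gamma_T,
$$

which closes the induction and proves i).

Constraint (5b) and $\|x_t\|_{P_t}^2=\gamma_t\le\Gamma_t$ imply ii). Since $\Gamma_T\ge0$ for all $T$, the total cost is at most $\gamma_0$. As $Q\succ0$, we obtain $x_t\to0$ and $\|x_t\|_Q^2\le\gamma_0$. Finally, any fixed certificate $(P,F,\lambda)$ is feasible for small $x_0$, so that $\gamma_0\le(1+\eta)\|x_0\|_P^2$. This proves iii). $\square$

The gain, the matrix $P$ and the data multiplier remain free at every step. Only the IQC multiplier needs a bound. Since case a) covers a neighborhood of the origin, Theorems 1 and 2 combine as follows.

**Corollary 1.** For every $K\in[1,\infty]$,

$$
\frac1{\sqrt K}\le\rho_{\rm m}(K)\le\rho_K\le\sqrt{\frac2K},\qquad\frac1{\sqrt K}\le\rho_{\rm d}(K)\le\frac{2\rho_K}{1+\rho_K^2}\le\sqrt{\frac8K}.
$$

Both margins are zero if and only if $K=\infty$, and both equal one if and only if $K=1$.

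## 4. Numerical example

The instability also occurs for moderate parameter values. Consider the known system

$$
x_{t+1}=\begin{bmatrix}0.54&-0.72\\0.774&0.468\end{bmatrix}x_t+\begin{bmatrix}1\\0.1\end{bmatrix}u_t+\begin{bmatrix}1\\0\end{bmatrix}\omega_t,\qquad z_t=u_t,\qquad\omega_t=0.9z_{t-1},
$$

whose poles have modulus $0.9$. To obtain closed formulas, we take $Q=0.19I$, $R=0$, no constraints and exact optimization. The theorems above do not rely on this example.

For fixed $\mu=1/\lambda$, the smallest feasible $P$ is the stabilizing solution $P(\mu)$ of the game Riccati equation

$$
P=Q+A_s^\top\big(P^{-1}+\mu(B_sB_s^\top-B_\omega B_\omega^\top)\big)^{-1}A_s,\qquad\mu B_\omega^\top PB_\omega\le1.
$$

The feasible range is $0<\mu\le1$. At $\mu=1$, we have $P=I$ and $F=\begin{bmatrix}-0.54&0.72\end{bmatrix}$. As $\mu\to0$, the gain tends to zero. Differentiating the equation at both ends gives Lyapunov equations with the solutions

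$$
P'(0)\approx\begin{bmatrix}-0.0455&0.0413\\0.0413&0.0260\end{bmatrix},\qquad P'(1)\approx\begin{bmatrix}-0.0321&0.0408\\0.0408&0.0386\end{bmatrix}.
$$

The function $\mu\mapsto x^\top P(\mu)x$ is convex, so the signs of these derivatives identify optimal endpoints.

Start at $x_0\approx(1,-0.2547)^\top$ with $\omega_0=0$. Since $x_0^\top P'(1)x_0\approx-0.050<0$, the value $\mu=1$ is optimal, and $x_1$ is a multiple of $e_2$. Since $e_2^\top P'(0)e_2>0$, the optimum at $x_1$ is the limit $\mu\to0$, with $u_1=0$. Therefore,

$$
x_2=\begin{bmatrix}-1.0044&0.2592\\0.33696&0.25272\end{bmatrix}x_0,\qquad\omega_2=0.
$$

We chose $x_0$ as the eigenvector of this matrix for the eigenvalue $\approx-1.0704$, so the pattern repeats. The state grows by a factor of about $900$ in $200$ steps, although the uncertainty satisfies the design IQC with room to spare. With $K=1$, the multiplier stays at $\lambda=1$, and the total cost is at most $\|x_0\|^2\approx1.065$.

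## 5. Conclusion

We studied how much dynamic uncertainty min-max MPC tolerates when the multiplier of one scalar gain bound is optimized online. Without a restriction on the multiplier, the guaranteed margin is zero, already for stable second-order plants and a one-step delay. One linear constraint, which limits the increase of the multiplier to a factor $K$, gives a guaranteed margin of exact order $K^{-1/2}$. The full design margin is guaranteed only for $K=1$. For $1<K<\infty$, we have not determined the exact constant, and our upper bound uses a two-periodic uncertainty. The exact margin in this range, and its value for time-invariant uncertainties, remain open.
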